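\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fltl}{\textit{f}\textup{LTL}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\fU}[1]{\mathbin{\mathsf{U}^{\ge #1}}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\sep}{\$}
\newcommand{\col}{\mathit{col}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\blocks}{\mathsf{blocks}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\ruler}{\mathsf{ruler}}
\newcommand{\slow}{\mathsf{slow}}
\newcommand{\test}[1]{\langle #1\rangle}
\newcommand{\EXPSPACE}{\textup{EXPSPACE}}

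\title{Satisfiability of Positive Frequency LTL\\
on Recurrent Words Is EXPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of frequency linear-time temporal logic is known to be
undecidable already for positive formulas, in which no frequency until
other than the classical one is negated. We show that this lower bound is
optimal and that it depends on last occurrences. For positive formulas,
satisfiability is recursively enumerable. On recurrent words, where no
factor has a last occurrence, it is EXPSPACE-complete, and on periodic
words it is undecidable again. The first two upper bounds fail as soon as
one frequency until may be negated.
\end{abstract}

\section{Introduction}

Bollig, Decker, and Leucker~\cite{BDL12} defined \fltl{} by letting the
left argument of an until hold at only a given fraction of the positions.
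Their erratum~\cite{BDL20} proves that satisfiability is undecidable, by
reduction from a halting problem. The difficulty is that a frequency until
need not stop at the next position where its right argument holds. The
erratum overcomes it by aiming every frequency until at the \emph{last}
occurrence of some letter. The resulting formula is \emph{positive}: no
until with a frequency strictly between $0$ and $1$ is negated.

This raises two questions. Can positive formulas encode problems harder
than halting? And how much hardness is left without last occurrences, that
is, on \emph{recurrent} words, in which every factor occurs infinitely
often? We show that the answers are ``no'' and ``exactly exponential
space''. The table gives our results. Hardness in its upper left entry is
the theorem of~\cite{BDL20}.

\begin{center}
\begin{tabular}{l|l|l}
satisfiability & positive formulas & at most one negated\\
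 & & frequency until\\\hline
on all words & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete\\
of formulas $\G\phi$, on all words & EXPSPACE-complete
  & $\Sigma^1_1$-complete\\
on recurrent words & EXPSPACE-complete & undecidable\\
on periodic words & $\Sigma^0_1$-complete & $\Sigma^0_1$-complete
\end{tabular}
\end{center}

The upper bounds allow any number of frequency untils, arbitrary nesting,
and frequencies in binary. Our lower bounds need only three letters and,
besides classical LTL, unnested untils of frequency $\frac12$.

\paragraph{Related work.}
Related logics with averaging~\cite{BMM14} or a past majority
operator~\cite{BM21} are undecidable, too. The latter paper, which concerns
finite words, recovers decidability by restricting negation. For \fltl,
decidability is known for a syntactic fragment~\cite{BDL12} and over flat
structures~\cite{DHLST17,DP19}. Our decidability result covers all formulas
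used in the undecidability proof, and it places no bound on how often a
model alternates between loops. We know of no published upper bound for the
positive fragment, or of results on its recurrent models.

Several ingredients are borrowed. Reading a frequency as a sum of weights,
and the fact that a final loop of positive weight through a target fulfils
an until, appear in~\cite{DHLST17}. Our debts resemble the open windows
of~\cite{CDRR15}. Pumping several cycles in turn is the usual argument for
multi-dimensional limit-superior payoffs~\cite{VCDHRR15}. Repeated squaring
as a route to EXPSPACE-hardness goes back to Lipton~\cite{Lip76}.

\paragraph{Outline.}
Section~\ref{sec:logic} fixes the logic and states the theorems.
Section~\ref{sec:red} builds the reductions, and Section~\ref{sec:corr}
proves them correct. Section~\ref{sec:upper} gives the matching upper
bounds.

\section{Positive Frequency Linear-Time Temporal Logic}\label{sec:logic}

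\paragraph{Preliminaries.}
Let $\Sigma$ be a finite alphabet. Positions of a word
$w=a_0a_1\ldots\in\Sigma^\omega$ are numbered by $\N=\{0,1,\ldots\}$. The
word is \emph{recurrent} if each of its finite factors occurs infinitely
often, and \emph{uniformly recurrent} if each of them does so with bounded
gaps. It is \emph{periodic} if $w=v^\omega$ for some finite word $v$.

\paragraph{The Logic.}
Formulas of \fltl{} are generated by
\[
\phi ::= a \mid \neg\phi \mid \phi\wedge\phi \mid \X\phi \mid \phi\fU{r}\phi
\qquad(a\in\Sigma,\ r\in\mathbb{Q}\cap[0,1]).
\]
A letter $a$ holds at position $i$ if $a_i=a$, and $\X\phi$ holds at $i$ if
$\phi$ holds at $i+1$. The formula $\phi\fU{r}\psi$ holds at $i$ if, for
some $j\ge i$, $\psi$ holds at $j$ and $\phi$ holds at no fewer than
$r(j-i)$ of the positions $i,\ldots,j-1$. A \emph{model} of $\phi$ is a
word in which $\phi$ holds at $0$. We write $\U$ for $\fU{1}$ and define
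$\top,\bot,\vee,\Rightarrow,\F,\G$ as usual. Since $\phi\fU{0}\psi$ is
equivalent to $\F\psi$, we assume $r>0$. The size of an input is the length
of the formula, with frequencies in binary, plus $|\Sigma|$.

An occurrence of $\fU{r}$ is \emph{proper} if $r<1$, and \emph{negative} if
it lies below an odd number of negations. A formula is \emph{positive} if
it has no negative proper until. Classical untils are not restricted. An
\emph{invariant} is a formula $\G\phi$, and we regard a conjunction of
invariants as one invariant. Every suffix of a model of an invariant is
again a model.

For example, the positive invariant
\[
\G\bigl(\F c\wedge(c\Rightarrow \X\neg c\wedge(a\fU{2/3}\X c)
\wedge(b\fU{2/3}\X c))\bigr)
\]
has the model $c\,a^{10}c\,b^{100}c\,a^{1000}\cdots$. In any model, every
$c$ starts a factor that ends just before a later $c$ and in which at least
half of the letters are $a$. The same is true of $b$. In a periodic model,
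$a$ and $b$ would thus both have density at least $\frac12$, while $c$
would have positive density. So there is no periodic model.

\medskip
We will prove the following three theorems.

\begin{theorem}\label{thm:rec}
Both of the following problems are \EXPSPACE-complete:
\begin{itemize}
\item[(a)] Does a given positive formula have a recurrent model?
\item[(b)] Is a given positive invariant satisfiable?
\end{itemize}
For a fixed number of proper untils, they are in \textup{PSPACE}. A
positive formula with a recurrent model has a uniformly recurrent one.
\end{theorem}

\begin{theorem}\label{thm:re}
\textup{(a)} Satisfiability of positive formulas is $\Sigma^0_1$-complete,
and every satisfiable positive formula has a computable model.
\textup{(b)} The existence of a periodic model is in $\Sigma^0_1$ for all
of \fltl, and it is $\Sigma^0_1$-hard for positive invariants.
\end{theorem}

\begin{theorem}\label{thm:neg}
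For formulas with at most one negative proper until, satisfiability is
$\Sigma^1_1$-complete and the existence of a recurrent model is
undecidable. Both lower bounds hold for invariants.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:rec} shows that the use of last occurrences
in~\cite{BDL20} was unavoidable. Every many-one reduction from an
undecidable problem to satisfiability of positive formulas must produce
satisfiable formulas such that, in each of their models, some factor occurs
for a last time.
\end{remark}

\section{Reductions from Counter Machines to Invariants}\label{sec:red}

\subsection{Counter Machines}

A \emph{counter machine} $\M$ has finitely many locations, including a
distinguished one $\ell_0$, and finitely many counters over $\N$. Each of
its finitely many transitions $\tau$ leads from a location
$\mathit{src}(\tau)$ to a location $\mathit{trg}(\tau)$ and increments,
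decrements, or zero-tests one counter. Its effect on counter $i$ is
$\delta_i(\tau)\in\{-1,0,1\}$. Machines may be nondeterministic.

A \emph{run} is an infinite computation that starts in an arbitrary
configuration and visits $\ell_0$ infinitely often. A \emph{round} is a
nonempty finite computation from $\ell_0$ to $\ell_0$ that starts and ends
with all counters zero. We need three facts.
\begin{itemize}
\item[(M1)] Given $\M$ and $n$ in unary, it is \EXPSPACE-hard to decide
whether $\M$ has a run with all counter values at most $2^{2^n}$.
\item[(M2)] The existence of a round is $\Sigma^0_1$-hard, even for
machines in which every run contains a round.
\item[(M3)] The existence of a run is $\Sigma^1_1$-hard.
\end{itemize}

Halting from zero counters is $\Sigma^0_1$-hard~\cite{Min67}. Halting
within the bound $2^{2^n}$ is \EXPSPACE-hard, because space $S$ can be
simulated with counter values $2^{O(S)}$~\cite{FMR68}. Given an instance of
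either problem, add a new location $\ell_0$. From there, the machine tests
all counters for zero and starts the given computation. Upon halting, it
empties the counters and returns to $\ell_0$. This gives (M1) and (M2).

For (M3), recall that it is $\Sigma^1_1$-hard to decide whether a primitive
recursive tree $T\subseteq\N^*$ has an infinite branch~\cite{Rog67}. Fix a
computable bijection between $\N$ and $\N^*$. From $\ell_0$, let $\M$ empty
all counters but the first and read the first as a sequence $\sigma$. It
then chooses $m\in\N$ by an increment loop and checks that
$\sigma m\in T$. If so, it stores $\sigma m$ in the first counter and
returns to $\ell_0$. Otherwise it blocks. This machine has a run iff $T$
has an infinite branch.

\subsection{Weighted Formulas}

It is easier to write the reductions for words whose positions carry sets
of propositions. A \emph{weight} is an expression
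$g=\sum_\gamma c_\gamma[\gamma]$, where the $\gamma$ are propositional
formulas and the $c_\gamma$ are integers written in unary. At a position,
$[\gamma]$ is $1$ if $\gamma$ holds and $0$ otherwise. We write $g(I)$ for
the sum of $g$ over a finite set $I$ of positions, and
$\|g\|=\sum_\gamma|c_\gamma|$.

\emph{Weighted formulas} extend classical LTL by atoms $\Sum(g,\beta)$,
with $\beta$ propositional. Such an atom holds at $i$ if $\beta$ holds at
some $j\ge i$ with $g(\{i,\ldots,j-1\})\ge0$.

\begin{lemma}\label{lem:code}
A weighted invariant can be translated in polynomial time into an \fltl{}
invariant over $\{0,1,\sep\}$ such that one has a model iff the other does,
and likewise for periodic models. Each occurrence of $\Sum$ becomes one
occurrence of $\fU{1/2}$ with the same polarity and with until-free
arguments. There are no other proper untils.
\end{lemma}

\begin{proof}
Let $\G\phi$ be given. Choose $s\ge1$ such that its propositions are among
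$p_1,\ldots,p_{2s-1}$ and $\|g\|\le s$ for all its weights. Repeating terms
and padding with $\bot$, write each weight as
$g=\sum_{o=1}^s([\gamma_o]-[\gamma'_o])$.

A \emph{cell} is a word in $\sep\{0,1\}^{2s-1}$. In a sequence of cells
numbered from $0$, let cell $t+1$ store the valuation of position $t$. For
propositional $\gamma$, let $\hat\gamma$ result from replacing each $p_l$
by $\X^l1$, and put
\[
\alpha_g=\bigvee_{o=1}^{s}\X^{o}(\sep\wedge\hat\gamma_o)\ \vee\
\bigvee_{o=1}^{s}\X^{s+o}(\sep\wedge\neg\hat\gamma'_o).
\]
The positions of cell $t$ have distances $1,\ldots,2s$ to the start of cell
$t+1$. Hence exactly $s+g(\{t\})$ of these $2s$ positions satisfy
$\alpha_g$. Let $(\cdot)^*$ commute with the Boolean connectives, and set
\begin{align*}
p_l^*&=\X^{2s+l}1, &
(\alpha\U\beta)^*&=(\sep\Rightarrow\alpha^*)\U(\sep\wedge\beta^*),\\
(\X\alpha)^*&=\X^{2s}\alpha^*, &
\Sum(g,\beta)^*&=\alpha_g\fU{1/2}(\sep\wedge\beta^*).
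\end{align*}
By induction, $\alpha$ holds at $t$ iff $\alpha^*$ holds at the start of
cell $t$. The translation is
\[
\G\Bigl(\F\sep\wedge\bigl(\sep\Rightarrow\phi^*\wedge\X^{2s}\sep\wedge
\textstyle\bigwedge_{0<o<2s}\X^o\neg\sep\bigr)\Bigr).
\]
From its first $\sep$ on, a model of this formula is a sequence of cells
that encodes a model of $\G\phi$. The latter is periodic if the former is.
Conversely, every model of $\G\phi$ can be encoded, with any content in
cell $0$. For a model $v^\omega$, storing the last letter of $v$ in cell
$0$ gives a periodic encoding.
\end{proof}

\subsection{From Counter Machines to Weighted Invariants}

\paragraph{Idea of Encoding.}
We cut a word into blocks and store one configuration in each. Adjacent
blocks are compared by a sum, which we cannot force to stop at its first
target. We therefore charge a penalty after each target, proportional to
the length of one block. If the next two blocks are not much longer than
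that one, then going on to the next target never pays.

So everything depends on limiting the growth of blocks. With positive
formulas, blocks of a known length $N$ make comparisons exact, and exact
comparisons enforce blocks of length $N^2$. With one negative until, we can
let blocks grow forever at a controlled rate. In a periodic word, it
suffices that penalties are large on average.

\paragraph{Blocks and Tests.}
Let $b$ be a proposition. Two further propositions, private to $b$, give
each position a colour in $\Z/4\Z$. Let $\col_\kappa$ say that the colour
is $\kappa$, and put
\[
\blocks(b)=\G\Bigl(\F b\wedge\bigwedge_\kappa\bigl(\col_\kappa\Rightarrow
\X((b\wedge\col_{\kappa+1})\vee(\neg b\wedge\col_\kappa))\bigr)\Bigr).
\]
In a model, let $i_0<i_1<\cdots$ be the $b$-positions. \emph{Block} $t$ is
$I_t=\{i_t,\ldots,i_{t+1}-1\}$, and its length is $n_t\ge1$. The blocks
\emph{grow slowly} if $n_{t+1}\le n_t+1$ for all $t$.

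A \emph{test} is a pair $E=(g,g')$ of weights. Its value at block $t$ is
$E_t=g(I_t)+g'(I_{t+1})$, and $\|E\|=\|g\|+\|g'\|$. Let $g|_\kappa$ be $g$
with every $[\gamma]$ replaced by $[\gamma\wedge\col_\kappa]$. Define
\[
\test{E\ge0}=\bigvee_\kappa\Bigl(\col_\kappa\wedge
\Sum\bigl(g|_\kappa+g'|_{\kappa+1}-3\|E\|\,[\col_{\kappa+3}],\
b\wedge\col_{\kappa+2}\bigr)\Bigr).
\]
We write tests as linear constraints, in which $\#\gamma$ and $\#'\gamma$
count the $\gamma$-positions of the current and the next block. The
constant $1$ stands for $\#b$. An equality is the conjunction of two
inequalities, so it introduces no negation.

\paragraph{The Formula $\run(b)$.}
Fix $\M$. We use a proposition for each transition and a proposition $y_i$
for each counter. The formula $\run(b)$ is the conjunction of three
invariants. The first says that every $b$-position carries exactly one
transition. The second is
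$\G\F(b\wedge\bigvee_{\mathit{src}(\tau)=\ell_0}\tau)$. The third is
\[
\G\bigwedge_\tau\Bigl(b\wedge\tau\Rightarrow
\X\bigl(\neg b\U(b\wedge\mathit{succ}_\tau)\bigr)\wedge
\mathit{guard}_\tau\wedge
\bigwedge_i\test{\#'y_i=\#y_i+\delta_i(\tau)}\Bigr).
\]
Here, $\mathit{succ}_\tau$ is the disjunction of all $\tau'$ with
$\mathit{src}(\tau')=\mathit{trg}(\tau)$. The formula
$\mathit{guard}_\tau$ is $\test{\#y_i=0}$ if $\tau$ zero-tests counter $i$,
and $\top$ if $\tau$ is not a zero test.

\paragraph{The Formula $\Phi_n$.}
Take propositions $b_0,\ldots,b_n$ and $x_0,\ldots,x_{n-1}$. Let $\ruler_n$
be the conjunction of $\G(b_0\Leftrightarrow\neg\X b_0)$, of $\blocks(b_j)$
for $j\le n$, and, for $j<n$, of $\G(b_{j+1}\Rightarrow b_j)$ and
\begin{equation}\label{eq:square}
\G\left(b_j\Rightarrow\left(
\begin{array}{rl}
&(b_{j+1}\wedge\test{\#x_j=\#\top}\wedge\test{\#'x_j=1})\\[0.5ex]
\vee&(\neg b_{j+1}\wedge\test{\#'x_j=\#x_j+1})
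\end{array}\right)\right).
\end{equation}
The tests in~\eqref{eq:square} refer to $b_j$-blocks. We set
$\Phi_n=\ruler_n\wedge\run(b_n)$. Its size is polynomial in $n$ and the
size of $\M$, and no $\Sum$ occurs negatively in it.

\paragraph{The Formula $\Phi_\infty$.}
Let $\mathit{even}=\col_0\vee\col_2$ and $\mathit{odd}=\col_1\vee\col_3$.
Put $h=[\mathit{odd}]-[\mathit{even}]-3[b\wedge\mathit{odd}]$ and
\[
\slow=\G\bigl(b\wedge\mathit{even}\Rightarrow
\X\neg\Sum(h,b\wedge\mathit{even})\bigr)
\wedge\G\bigl(b\wedge\mathit{odd}\Rightarrow
\test{\#\top+1-\#'\top\ge0}\bigr).
\]
The invariant $\Phi_\infty=\blocks(b)\wedge\slow\wedge\run(b)$ has exactly
one negative occurrence of $\Sum$.

\paragraph{The Formula $\Phi_{\mathsf{per}}$.}
This formula uses the transitions and two propositions $z$ (padding) and
$f$ (first padding position). Classical invariants express the following
conditions.
\begin{itemize}
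\item[(P1)] Each position carries either $z$ and no transition, or exactly
one transition and not $z$. Both cases occur infinitely often.
\item[(P2)] Adjacent transitions have matching locations. A transition
directly after $z$ has source $\ell_0$, and one directly before $z$ has
target $\ell_0$.
\item[(P3)] $\G(\X f\Leftrightarrow(\neg z\wedge\X z))$.
\end{itemize}
Let $\mathit{inc}_i$, $\mathit{dec}_i$, and $\mathit{zero}_i$ be the
disjunctions of the transitions with the respective operation on counter
$i$, and let
\[
\mathit{ge}_i=\Sum([\mathit{dec}_i]-[\mathit{inc}_i]-[z],f),\qquad
\mathit{le}_i=\Sum([\mathit{inc}_i]-[\mathit{dec}_i]-[z],f).
\]
Then $\Phi_{\mathsf{per}}$ is the conjunction of (P1)--(P3) and
\begin{itemize}
\item[(P4)] $\G\bigwedge_i\bigl((\neg z\Rightarrow\mathit{ge}_i)\wedge
(\mathit{zero}_i\Rightarrow\mathit{le}_i)\wedge
(z\wedge\X\neg z\Rightarrow\X\,\mathit{le}_i)\bigr)$,
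\item[(P5)] $\G\bigl(f\Rightarrow\X\,\Sum([z]-[\neg z],f)\bigr)$.
\end{itemize}
Again, no $\Sum$ occurs negatively.

\begin{lemma}\label{lem:correct}
For every counter machine $\M$, the following hold.
\begin{itemize}
\item[(a)] $\Phi_n$ is satisfiable iff $\M$ has a run with counter values
at most $2^{2^n}$.
\item[(b)] $\Phi_\infty$ is satisfiable iff $\M$ has a run. If $\M$ has a
round, then $\Phi_\infty$ has a periodic model.
\item[(c)] $\Phi_{\mathsf{per}}$ has a periodic model iff $\M$ has a round.
\end{itemize}
\end{lemma}

\section{Correctness of the Reductions (Proof of Lemma~\ref{lem:correct})}
\label{sec:corr}

\subsection{Penalties Make Tests Exact}

\begin{lemma}\label{lem:test}
Consider a model of $\blocks(b)$, a test $E$, and $t\in\N$.
\begin{itemize}
\item[(a)] If $E_t\ge0$, then $\test{E\ge0}$ holds at $i_t$.
\item[(b)] The converse holds if $E_s\le3\|E\|\,n_{s-1}$ for all
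$s\in\{t+4,t+8,\ldots\}$. In particular, it holds if the blocks grow
slowly.
\item[(c)] The word satisfies $\slow$ iff the blocks grow slowly.
\end{itemize}
\end{lemma}

\begin{proof}
At $i_t$, only the disjunct for the colour of block $t$ can hold. Its
targets are the positions $i_{t+2+4m}$ with $m\ge0$. The weight collected
up to $i_{t+2+4m}$ is
\[
E_t+\sum_{l=1}^{m}\bigl(E_{t+4l}-3\|E\|\,n_{t+4l-1}\bigr).
\]
Taking $m=0$ gives (a). Under the hypothesis of (b), all these values are
at most $E_t$. If the blocks grow slowly, the hypothesis is met, since
$E_s\le\|E\|(n_{s-1}+2)\le3\|E\|\,n_{s-1}$.

For (c), the first conjunct of $\slow$ says that, for every block $t$ of
even colour and every $m\ge1$,
\begin{equation}\label{eq:neg}
1+\sum_{l=0}^{m-1}(n_{t+2l+1}-n_{t+2l}-3)<0.
\end{equation}
The leading $1$ appears because the sum omits position $i_t$. If the blocks
grow slowly, the left-hand side is at most $1-2m$, and the second conjunct
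holds by (a).

Conversely, assume $\slow$. By~\eqref{eq:neg} with $m=1$, we have
$n_{t+1}\le n_t+1$ for every block $t$ of even colour. Let $E$ be the test
in the second conjunct. For every block $s\ge1$ of odd colour, we obtain
\[
E_s=n_s+1-n_{s+1}\le n_s\le n_{s-1}+1\le3\|E\|\,n_{s-1}.
\]
So (b) applies to every block $t$ of odd colour and yields
$n_{t+1}\le n_t+1$ there as well.
\end{proof}

\subsection{Computations Give Models}

Suppose we have a run and a division of $\N$ into blocks such that the
counter values before step $t$ are at most $n_t$. Give block $t$ the colour
$t\bmod4$, and put the transition of step $t$ on its first position. If
counter $i$ has value $v$ before that step, put $y_i$ on the first $v$
positions of the block. By Lemma~\ref{lem:test}(a), this word satisfies
$\blocks(b)\wedge\run(b)$.

For part (a), let $N_j=2^{2^j}$, and let $b_j$ hold at the multiples of
$N_j$. Colour the $b_j$-blocks cyclically. In the $t$-th one, let $x_j$
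hold $v$ times, where $1\le v\le N_j$ and $v\equiv t\pmod{N_j}$. By
Lemma~\ref{lem:test}(a), $\ruler_n$ holds. A run bounded by $N_n$ fits into
the $b_n$-blocks.

For part (b), take $n_t=n_0+t$, where $n_0\ge1$ bounds the initial counter
values. The run fits, and $\slow$ holds by Lemma~\ref{lem:test}(c). If $\M$
has a round, repeat it forever and use a large constant block length
instead. The resulting model is periodic.

For part (c), let $u$ be a nonempty sequence of transitions that forms a
path from $\ell_0$ to $\ell_0$. For a position $p$ of $u$, let $v_i(p)$ be
the number of decrements minus the number of increments of counter $i$ in
the suffix of $u$ starting at $p$. This is the value that counter $i$ must
have before $p$ in order to end at zero. Thus $u$ is a round iff, for all
$i$ and $p$,
\begin{equation}\label{eq:round}
v_i(p)\ge0,\quad\text{and}\quad v_i(p)\le0
\text{ if $p$ is the first position or zero-tests counter $i$.}
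\end{equation}
If $u$ is a round, then $(u\,z^{|u|+1})^\omega$, with $f$ on the first
position of each padding, satisfies (P1)--(P5). Every required sum is
witnessed by the next $f$-position.

\subsection{Models Give Computations}

Consider a model of $\blocks(b)\wedge\run(b)$ whose blocks grow slowly. By
Lemma~\ref{lem:test}, every test has its intended meaning. The transitions
at the block starts and the numbers of $y_i$-positions therefore form a
run, with counter values at most $n_t$ before step $t$. Together with
Lemma~\ref{lem:test}(c), this finishes part (b). Part (a) follows from the
next claim.

\begin{claim}
In a model of $\ruler_n$, every $b_j$-block has length $2^{2^j}$, for all
$j\le n$.
\end{claim}

\begin{proof}
This is clear for $j=0$. Let $j<n$, and suppose all $b_j$-blocks have
length $N$. They grow slowly, so the tests in~\eqref{eq:square} are exact.
Let $v_t\in\{0,\ldots,N\}$ be the number of $x_j$-positions in block $t$.

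If $v_t<N$, the first alternative of~\eqref{eq:square} fails. Then
$v_{t+1}=v_t+1$, and $b_{j+1}$ is false at the start of block $t$. If
$v_t=N$, the second alternative fails. Then $v_{t+1}=1$, and $b_{j+1}$ is
true at the start of block $t$. As $b_{j+1}$ implies $b_j$, consecutive
$b_{j+1}$-positions are exactly $N$ blocks, or $N^2$ positions, apart.
\end{proof}

It remains to treat part (c).

\begin{claim}
Every periodic model of $\Phi_{\mathsf{per}}$ contains a round.
\end{claim}

\begin{proof}
By (P1)--(P3), after a prefix ending in $z$, the model has the form
$u_0z^{m_0}u_1z^{m_1}\cdots$. Here, every $u_t$ is a nonempty path from
$\ell_0$ to $\ell_0$, we have $m_t\ge1$, and $f$ marks the position
directly after each $u_t$. Let
\[
P_t=\sum_{s<t}(m_s-|u_{s+1}|).
\]
By (P5), for every $t$ there is $t'>t$ with $P_{t'}-P_t-1\ge0$. So the
$P_t$ are unbounded above. The summands form a periodic sequence, whose sum
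over one period must therefore be positive. Hence $P_t\to\infty$, and we
can fix $t$ such that $P_t$ is minimal.

Let $p$ be a position of $u_t$, and let $t'\ge t$. From $p$ to the
$f$-position after $u_{t'}$, the formula $\mathit{ge}_i$ collects a weight
of at most
\[
v_i(p)+\sum_{s=t}^{t'-1}(|u_{s+1}|-m_s)=v_i(p)-(P_{t'}-P_t)\le v_i(p).
\]
So $\mathit{ge}_i$ at $p$ implies $v_i(p)\ge0$. In the same way,
$\mathit{le}_i$ at $p$ implies $-v_i(p)\ge0$. Now (P4)
gives~\eqref{eq:round} for $u_t$, which is thus a round.
\end{proof}

This completes the proof of Lemma~\ref{lem:correct}.

\section{Optimality of the Reductions (Proof of
Theorems~\ref{thm:rec}--\ref{thm:neg})}\label{sec:upper}

In the tail of a model, each until behaves in one of two ways. If some
cycle has positive weight and targets keep occurring, then pumping the
cycle meets all obligations of this until. Otherwise, its obligations can
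be tracked with finite memory. Adding that memory may destroy the positive
cycles of other untils, so we have to iterate. Each step roughly squares
the number of states, matching the construction of $\ruler_n$.

\subsection{Requests, Debts, and Cores}

Fix a positive formula $\phi$, and push its negations down to the letters.
Then $\phi$ is built from letters and negated letters by $\wedge$, $\vee$,
$\X$, $\fU{r}$, and the classical release
$\alpha\R\beta=\neg(\neg\alpha\U\neg\beta)$. By positivity, we need no dual
of a proper until.

A \emph{state} is a pair $q=(a,S)$ of a letter and a set of subformulas
such that
\begin{itemize}
\item every letter or negated letter in $S$ is true of $a$,
\item $\alpha\wedge\beta\in S$ implies $\alpha,\beta\in S$, and
$\alpha\vee\beta\in S$ implies $\alpha\in S$ or $\beta\in S$,
\item $\alpha\R\beta\in S$ implies $\beta\in S$.
\end{itemize}
We say that $q$ \emph{claims} the formulas in $S$. Let $Q$ be the set of
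states. There is an edge $(a,S)\to(a',S')$ if $\alpha\in S'$ for all
$\X\alpha\in S$, and $\alpha\R\beta\in S'$ for all $\alpha\R\beta\in S$
with $\alpha\notin S$.

Let $\alpha_k\fU{l_k/m_k}\beta_k$, for $k\in K$, be the until subformulas,
classical ones included. Let $d$ be the number of proper ones, and let $W$
be the largest $m_k$ (or $1$ if $K=\emptyset$). A state is a
\emph{$k$-request} if it claims the $k$-th until, and a \emph{$k$-target}
if it claims $\beta_k$. Its \emph{$k$-weight} $g_k(q)$ is $m_k-l_k$ if it
claims $\alpha_k$, and $-l_k$ otherwise. Thus $|g_k|\le W$.

On a path $q_0q_1\ldots$, the \emph{$k$-height} of position $i$ is
$H_k(i)=\sum_{t<i}g_k(q_t)$. A position $j$ \emph{answers} a $k$-request at
$i$ if $j\ge i$, $q_j$ is a $k$-target, and $H_k(j)\ge H_k(i)$. An infinite
path is \emph{correct} if, for all $k$, every $k$-request is answered.

\begin{lemma}\label{lem:label}
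Labelling each position of a word with the subformulas that hold there
gives a correct path. Conversely, on the word spelled by a correct path,
every formula holds wherever it is claimed.
\end{lemma}

\begin{proof}
For $i\le j$, we have $H_k(j)\ge H_k(i)$ iff $\alpha_k$ is claimed at no
fewer than $(l_k/m_k)(j-i)$ of the positions $i,\ldots,j-1$. So the first
statement follows from the semantics. The second is an induction on
formulas. For an until, an answer is a witness, because claimed arguments
are true. If $\alpha\R\beta$ is claimed at $i$, then $\beta$ is claimed
from $i$ up to and including the first position $j\ge i$ that claims
$\alpha$, or forever if there is none. The other cases are immediate.
\end{proof}

Let $e_k(q)=0$ if $q$ is a $k$-request, and $e_k(q)=-\infty$ otherwise. For
$J\subseteq K$, we define a graph $\Gr_J$. A vertex $(q,D)$ consists of a
state and \emph{debts} $D_k\in\Z\cup\{-\infty\}$ with $D_k\ge e_k(q)$, for
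$k\in J$. Vertices inherit all notions defined for states. A vertex is
\emph{$k$-settled} if $D_k=-\infty$, or if $q$ is a $k$-target and
$D_k\le0$. There is an edge $(q,D)\to(q',D')$ if $q\to q'$ and, for all
$k\in J$,
\[
D'_k=\begin{cases}
e_k(q')&\text{if $(q,D)$ is $k$-settled,}\\
\max\{e_k(q'),\,D_k-g_k(q)\}&\text{otherwise.}
\end{cases}
\]
On every path of $\Gr_J$ and for every $k\in J$:
\begin{equation}\label{eq:answer}
\text{the first $k$-settled position $j\ge i$, if any, answers a
$k$-request at $i$.}
\end{equation}
Indeed, the debt at $i$ is at least $0$, so the debt at $j$ is at least
$H_k(i)-H_k(j)>-\infty$. As $j$ is settled, it is a target and
$H_k(i)-H_k(j)\le0$.

A \emph{$J$-core} is a finite set $C$ of vertices of $\Gr_J$ such that
\begin{itemize}
\item[(C1)] the subgraph induced by $C$ is strongly connected and has an
edge,
\item[(C2)] for each $k\in J$, it contains a $k$-settled vertex,
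\item[(C3)] for each $k\in K\setminus J$, it contains a $k$-target and a
cycle of positive $k$-weight.
\end{itemize}

\subsection{Every Model Has a Core}

Let $N_0=2^{|K|}|Q|$ and $B=(4WN_0)^{2^d}$. A path $q_0q_1\ldots$ of states
has a unique \emph{lift} to $\Gr_J$ that starts with the debts $e_k(q_0)$.

\begin{lemma}\label{lem:core}
For every correct path, there are $J\subseteq K$ and a $J$-core $C$ such
that the lift to $\Gr_J$ eventually stays in $C$ and all finite debts in
$C$ lie in $[-B,B]$.
\end{lemma}

\begin{proof}
The $k$-th debt at position $i$ of the lift is the same for all $J\ni k$.
By induction on $i$, it is
\begin{equation}\label{eq:debt}
D_k(i)=\max\{H_k(i')-H_k(i) : s<i'\le i,\ q_{i'}\text{ is a $k$-request}\},
\end{equation}
where $\max\emptyset=-\infty$ and $s$ is the last $k$-settled position
before $i$, or $-1$ if there is none.

\begin{claim}\label{cl:debt}
Let $k\in K$ and $L\in\N$. Suppose that the path has only finitely many
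$k$-targets, or that for some $i_0$ we have $H_k(j)-H_k(i)\le L$ whenever
$i_0\le i\le j$. Then infinitely many positions are $k$-settled, and
$D_k(i)\in[-L,L]\cup\{-\infty\}$ for all large $i$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:debt}]
\renewcommand{\qedsymbol}{$\Diamond$}
We omit the index $k$. In the first case, correctness implies that there
are only finitely many requests. So in both cases the heights of requests
are bounded above.

Suppose that only finitely many positions are settled. Let $s$ be the last
one, or $-1$ if there is none. As $s+1$ is not settled, it is a request.
Choose a request $i>s$ of maximal height, and let $j$ answer it.
By~\eqref{eq:debt}, $D(j)=H(i)-H(j)\le0$. So $j>s$ is settled, a
contradiction.

In the first case, \eqref{eq:debt} now shows that the debt is eventually
$-\infty$. In the second case, let $i$ lie after a settled position that is
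at least $i_0$, and let $D(i)$ be finite. Then $D(i)=H(i')-H(i)$ for a
request $i'$ with $i_0\le i'\le i$ such that none of $i',\ldots,i-1$ is
settled. By~\eqref{eq:answer}, some $j\ge i$ answers $i'$. Hence
$-L\le H(i')-H(i)\le H(j)-H(i)\le L$.
\end{proof}

Put $N_{j+1}=4WN_j^2$, so that $4WN_j=(4WN_0)^{2^j}$. We enlarge $J$ step
by step. After $j$ steps, the lift will eventually stay within a set of at
most $N_j$ vertices whose finite debts lie in $[-B,B]$, and every $k\in J$
will be settled infinitely often.

At first, let $J$ consist of the classical untils. For these, $g_k\le0$, so
Claim~\ref{cl:debt} applies with $L=0$. This gives the assertion for $j=0$.

After $j$ steps, let $C$ be the set of vertices that the lift visits
infinitely often. The lift eventually stays in $C$, and $C$ satisfies (C1)
and (C2). If it satisfies (C3), we are done. Otherwise, choose $k\notin J$
that violates (C3). If $C$ has no $k$-target, the path has only finitely
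many. If $C$ has no cycle of positive $k$-weight, then every finite path in
$C$ has $k$-weight at most $WN_j$, as it decomposes into cycles and a
simple path. Either way, Claim~\ref{cl:debt} applies with $L=WN_j$. Since
$k$ is a proper until not yet in $J$, we have $j<d$ and so $L\le B$.

Add $k$ to $J$. The new lift eventually stays within at most
$N_j(2WN_j+2)\le N_{j+1}$ vertices, as required. The process stops after at
most $d$ steps.
\end{proof}

\subsection{Every Core Gives a Model}

\begin{lemma}\label{lem:pump}
Let $C$ be a $J$-core and $c\in C$. There is a computable, uniformly
recurrent path $\pi$ in $C$ that starts in $c$ and such that every path of
$\Gr_J$ with suffix $\pi$ is correct.
\end{lemma}

\begin{proof}
A \emph{loop} is a nonempty closed path in $C$ from $c$ to $c$, written
without its last vertex. Loops can thus be concatenated. Let $k$ range over
$K\setminus J$. We construct loops $u_n$ and $v_{n,k}$ such that $v_{n,k}$
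begins with $u_n$ and has positive $k$-weight.

Let $u_0$ be a loop through all vertices of $C$. For $v_{0,k}$, follow
$u_0$, go to a cycle of positive $k$-weight, repeat it sufficiently often,
and return to $c$. Next, put
\[
u_{n+1}=u_nu_n\prod_{k}(v_{n,k})^{p_k},\qquad
v_{n+1,k}=u_{n+1}(v_{n,k})^{p'_k}.
\]
The exponents $p_k\ge1$ are chosen from left to right so that the prefix of
$u_{n+1}$ ending with $(v_{n,k})^{p_k}$ has $k$-weight at least $n$. Then
$p'_k$ is chosen so that $v_{n+1,k}$ has positive $k$-weight. Both choices
are possible, and effective, because $v_{n,k}$ has positive $k$-weight.

Let $\pi$ be the limit of the $u_n$. For each $n$, the path $\pi$ is a
concatenation of copies of the finitely many loops $u_n$ and $v_{n,k}$, all
of which begin with $u_n$. So $u_n$ recurs with bounded gaps, and $\pi$ is
uniformly recurrent.

Consider a path with suffix $\pi$. It visits every vertex of $C$ infinitely
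often. By (C2) and~\eqref{eq:answer}, all requests with an index in $J$ are
answered. For $k\notin J$, each of the chosen prefixes of $\pi$ of
$k$-weight at least $n$ is followed by a copy of $u_0$. This copy contains
a $k$-target, whose height in $\pi$ is at least $n-W|u_0|$. Thus the
heights of $k$-targets are unbounded above, and all $k$-requests are
answered.
\end{proof}

\subsection{Recurrent Models}

\begin{lemma}\label{lem:rec}
For a positive formula $\phi$, the following are equivalent:
\begin{itemize}
\item[(i)] $\phi$ has a uniformly recurrent model.
\item[(ii)] $\phi$ has a recurrent model.
\item[(iii)] $\G\F\phi$ is satisfiable.
\item[(iv)] For some $J$, a $J$-core with all finite debts in $[-B,B]$ has
a vertex that claims $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly, (i) implies (ii). Given a model of $\G\F\phi$, apply
Lemma~\ref{lem:core} to the correct path from Lemma~\ref{lem:label}. This
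path claims $\phi$ infinitely often, so (iii) implies (iv). Given (iv),
apply Lemma~\ref{lem:pump} to a vertex that claims $\phi$. By
Lemma~\ref{lem:label}, the word spelled by $\pi$ witnesses (i).

It remains to show that (ii) implies (iii). Let $w=a_0a_1\ldots$ be a
recurrent model. Call $P\subseteq\N$ \emph{open} if every $i\in P$ has an
$n$ such that $P$ contains all $j\ge n$ with
$a_j\ldots a_{j+n-1}=a_i\ldots a_{i+n-1}$. Open sets are closed under
arbitrary unions, finite intersections, and the shift
$P\mapsto\{i:i+1\in P\}$. The empty set and all cofinite sets are open.

By induction, the set of positions where a subformula holds is open. This
is clear for letters, negated letters, $\wedge$, $\vee$, and $\X$. The
formula $\alpha\fU{r}\beta$ is equivalent to the disjunction of all
$\X^j\beta\wedge\bigwedge_{i\in I}\X^i\alpha$ with $j\in\N$,
$I\subseteq\{0,\ldots,j-1\}$, and $|I|\ge rj$. Finally, $\alpha\R\beta$ is
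equivalent to $\G\beta\vee(\beta\U(\alpha\wedge\beta))$, and $\G\beta$
holds on an empty or cofinite set.

As $w$ is recurrent, every nonempty open set is infinite. So $\phi$ holds
at infinitely many positions of $w$.
\end{proof}

\subsection{The Three Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
The last statement is part of Lemma~\ref{lem:rec}. An invariant $\G\psi$ is
satisfiable iff $\G\F\G\psi$ is. By Lemma~\ref{lem:rec}, a positive
invariant is therefore satisfiable iff it has a recurrent model, and
problem (b) is a special case of problem (a). Both are \EXPSPACE-hard by
(M1), Lemma~\ref{lem:correct}(a), and Lemma~\ref{lem:code}.

For the upper bound, we decide condition (iv) of Lemma~\ref{lem:rec}.
Restrict $\Gr_J$ to the vertices whose finite debts lie in $[-B,B]$. There
are at most $N=|Q|(2B+2)^{|K|}$ of them. A vertex $c$ belongs to a core of
this finite graph iff its strongly connected component is a core. Guess $J$
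and a vertex $c$ that claims $\phi$, and check that $c$ lies on a cycle.
For each $k$, guess the vertices required by (C2) or (C3), together with
paths from and to $c$. A cycle of positive weight can be taken to be
simple, so all these paths and cycles have length at most $N$.

They can be guessed step by step while storing a constant number of
vertices, a length, and a weight. This takes space polynomial in the input
size and in $\log(NW)$, and the latter is $2^d$ times a polynomial in the
input size. By Savitch's theorem, the problem is in \EXPSPACE, and in
PSPACE for fixed $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:re}]
(a) In~\cite[Lemma~2]{BDL20}, a formula is computed from a two-counter
machine and shown to be satisfiable iff the machine has a successful finite
computation. That formula is positive, which gives $\Sigma^0_1$-hardness.
By Lemmas~\ref{lem:label}, \ref{lem:core}, and~\ref{lem:pump}, a positive
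formula $\phi$ is satisfiable iff, for some $J$, a finite path of $\Gr_J$
leads from a vertex that claims $\phi$ into a $J$-core. Such a path and
core form a finite certificate that can be checked effectively. The model
obtained from it by Lemma~\ref{lem:pump} is computable.

(b) Hardness follows from (M2), Lemma~\ref{lem:correct}(c), and
Lemma~\ref{lem:code}. For membership, it suffices to evaluate any formula
on a given word $v^\omega$. All truth values have period $|v|$, and we
compute them by induction. Consider $\alpha\fU{r}\beta$. If $\alpha$ holds
at more than $r|v|$ positions per period, the until is equivalent to
$\F\beta$. Otherwise, moving a witness at distance at least $|v|$ back by
one period gives another witness. So only distances below $|v|$ need to be
checked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
A formula is satisfiable iff there is a word, labelled with truth values
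for all subformulas, that obeys the semantic clauses and makes the formula
true at $0$. These conditions are arithmetical, so the problem is in
$\Sigma^1_1$. By Lemma~\ref{lem:code}, the translation of $\Phi_\infty$ is
an invariant with one negative proper until. Hardness follows from (M3) and
Lemma~\ref{lem:correct}(b).

Finally, let $\M$ be a machine as in (M2). If $\M$ has a round, the
translation of $\Phi_\infty$ has a periodic, hence recurrent, model. If
not, then $\M$ has no run, and the translation has no model at all. So the
existence of a recurrent model is undecidable.
\end{proof}

\end{document}
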